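# A Short Correctness Proof for the Extended Directed Information Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Extended Directed Information (EDI) algorithm of Costanzo and Yağan learns the input/output structure of a fully observed dynamic network with contemporaneous causality. Their main theorem says that EDI finds the same input/output links as Inductive Causation (IC), and that IC draws every arrow that EDI draws. We give a short proof in the setting of that theorem: independence information is exact, and IC uses temporal order and recovers the true pattern, as it does for faithful distributions. The proof rests on one observation: a separating set recorded by EDI is one that IC could have recorded. One argument then settles all adjacencies, and one equivalence settles all orientations.**

***Index Terms*—Causal discovery, conditional independence, directed acyclic graph, graphical models, time series**

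## Nomenclature

| Symbol | Meaning |
|---|---|
| $[p]$ | $\{0,1,\dots,p-1\}$ |
| $x_A$ | The variables indexed by the node set $A$ |
| $\rho(v)$ | The parents of node $v$ in the causal structure |
| $\operatorname{sk}(\mathcal G)$ | The skeleton of $\mathcal G$: its edges, with directions erased |

## I. Introduction

A modeler who observes $p$ coupled time series often needs to know only which series drive which, and whether they do so instantly or with a delay. Inductive Causation (IC) [2] addresses this by learning a graph with one node per measurement. The Extended Directed Information (EDI) algorithm of Costanzo and Yağan [1] uses just two nodes per series, one for its past and one for its present. Theorem 1 of [1] guarantees that this economy changes no input/output link and introduces no unjustified arrow.

This paper gives a simpler proof of that theorem. Every EDI test compares one present measurement with a *block*, which is either the past of one series or another present measurement. A set that separates the measurement from the block also separates it from each member of the block. The set can therefore be interpreted exactly as IC would interpret it. To compare arrows, we fix any directed acyclic graph (DAG) that IC leaves possible and check that EDI never contradicts it.

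Section II fixes terminology, and Section III reviews earlier arguments. Section IV describes the model and IC. Section V states the algorithm and proves the theorem. Section VI discusses the hypotheses, and Section VII concludes.

## II. Background on Graphical Models

We write $A\perp\!\!\!\perp b\mid Z$ if $\Pr(x_b\mid x_A,x_Z)=\Pr(x_b\mid x_Z)$ almost surely, where $A$, $\{b\}$ and $Z$ are disjoint. We then call $Z$ a *separating set*. Conditional independence is symmetric, and it persists when $A$ is replaced by a subset.

A *collider* is a triple $a\to c\leftarrow b$. It is *open* if $a$ and $b$ are nonadjacent. The *pattern* of a DAG consists of its skeleton and its open colliders. A set $Z$ *blocks* a trail if some interior node is a noncollider in $Z$, or is a collider that is outside $Z$ and has no descendant in $Z$. A distribution is *faithful* to a DAG if $a\perp\!\!\!\perp b\mid Z$ holds only when $Z$ blocks every trail between $a$ and $b$ [2].

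Both algorithms end by excluding orientations that would force a directed cycle or a new open collider. We use the standard description of this step; see Meek [3].

**Definition 1.** *A* **completion** *of a partially directed graph is a DAG obtained by directing its undirected edges without creating a new open collider. To* **propagate** *is to reject orientations that occur in no completion and adopt their opposites.*

Thus, when a completion exists, propagating as far as possible draws exactly the arrows common to all completions.

## III. Limitations of Existing Arguments

The proof in [1] establishes four inclusions between edge sets. Two of them need separate applications of the parental Markov condition and the weak union axiom. It then examines three ways in which a collider test can orient an edge, and gives a further argument for propagation. We keep two ideas from that proof: separating by the present parents together with the remaining past, and checking that EDI finds every contemporaneous open collider. Blocks and completions replace its case analysis.

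Assaad, Devijver and Gaussier [4] study the same two-node representation under the name *extended summary causal graph*. They justify a related algorithm by citing the correctness of the PC algorithm, assuming faithfulness to the summary graph. This shortcut does not give the theorem of [1]. Faithfulness can be lost when variables are grouped [5], [6], and the comparison with the arrows of IC would remain to be proved.

Two other observations are close to ours. Wahl, Ninad and Runge [6, Lemma 9] note that adjacency-faithfulness does survive grouping. Runge [7, Lemma 2] notes, for an algorithm that resolves individual lags, that collider tests need only the contemporaneous part of a separating set. The proof below invokes none of these results.

## IV. The Model and Inductive Causation

### A. Causal Dynamic Graphs

A Causal Dynamic Graph (CDG) [1] has a measurement $x_v=x_j[s]$ for each node $v=(j,s)\in[p]\times[T]$. Its *causal structure* $\mathcal G$ is a DAG on these nodes with no arrow pointing backward in time, and

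$$x_v=f_v\big(x_{\rho(v)},w_v\big),$$

where the $f_v$ are measurable and the noises $w_v$ are mutually independent.

Let $N$ be a set that contains $\rho(v)$ but contains neither $v$ nor a descendant of $v$. Then $x_N$ is a function of noises other than $w_v$, so it is independent of $w_v$. This gives the Markov condition

$$\Pr(x_v\mid x_N)=\Pr\big(x_v\mid x_{\rho(v)}\big).\tag{1}$$

As in [1, Def. 17], the input/output structure is read at the last time $t$. We abbreviate the *present* node $(j,t)$ to $j$. Let $P_k=\{k\}\times[t]$ be the past of series $k$, and let $P=\bigcup_k P_k$.

**Definition 2.** *For a graph $\mathcal H$ on $[p]\times[T]$, the* **instantaneous part** *$\mathcal H^I$ is the subgraph induced on the present nodes. The* **causal part** *$\mathcal H^C$ has $k\to j$ exactly when $\mathcal H$ has an arrow from a node of $P_k$ to $j$.*

### B. Inductive Causation

With the temporal information used in [1], IC [2, Sec. 2.5] proceeds as follows.

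1. For each pair of nodes, record a separating set, or join the nodes if none exists. Direct edges between different times forward.
2. For each nonadjacent pair $a,b$ and each common neighbor $c$ outside their recorded set, draw $a\to c\leftarrow b$.
3. Propagate as far as possible. Call the result $\mathcal G_{IC}$.

We say that *IC recovers the pattern* if its first two steps give the skeleton and open colliders of $\mathcal G$, whichever separating sets are recorded. By (1), any two nonadjacent nodes are separated by the parents of one of them. Recovery therefore amounts to the following condition on $\mathcal G$:

$$a\perp\!\!\!\perp b\mid Z\ \Longrightarrow\ \begin{cases}a,b\text{ are nonadjacent, and for each common neighbor }c,\\ a\to c\leftarrow b\iff c\notin Z.\end{cases}\tag{2}$$

Faithfulness is the standing assumption of IC, and [1] uses it when identifying independence with graphical separation. It implies (2), because $Z$ must block every trail of one or two edges between $a$ and $b$. Condition (2) is the conjunction of adjacency-faithfulness and orientation-faithfulness [8].

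Call a completion of the graph obtained in step 2 a **candidate**. Under (2), $\mathcal G$ is a candidate, and every candidate has the pattern of $\mathcal G$. Since (2) refers only to the pattern, *it holds in every candidate*. By step 3, the arrows of $\mathcal G_{IC}$ are those common to all candidates.

## V. Recovering the Input/Output Structure

### A. The EDI Algorithm

A **block** is a past $P_k$ or a present singleton $\{k\}$. Every test of EDI has the form

$$A\perp\!\!\!\perp j\mid Z,\qquad Z=(P\setminus A)\cup C,\tag{3}$$

where $A$ is a block, $j\notin A$ is a present node, and $C$ is a set of present nodes outside $A\cup\{j\}$. In this notation, Algorithm 1 of [1] reads as follows.

**Algorithm 1** (EDI)

1. For each pair of present nodes $k,j$, seek $C$ satisfying (3) with $A=\{k\}$, and record $Z$. If there is none, join $k$ and $j$ in $\mathcal G^I_{EDI}$.
2. For all $k,j\in[p]$, seek a set $C$ of neighbors of $j$ in $\mathcal G^I_{EDI}$ satisfying (3) with $A=P_k$, and record $Z$. If there is none, join $P_k$ to $j$; that is, put $k\to j$ in $\mathcal G^C_{EDI}$.
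3. Consider each ordered pair $i,j$ adjacent in $\mathcal G^I_{EDI}$, and each block $A\ne\{j\}$ joined to $i$ but not to $j$. Let $Z$ be the set recorded for $A$ and $j$.
   - If $i\notin Z$, draw $j\to i$, and also $k\to i$ if $A=\{k\}$.
   - If $i\in Z$ and $A$ is a past block, draw $i\to j$.
4. Propagate in $\mathcal G^I_{EDI}$.

The sets $C$ found in steps 1 and 2 are called $C_{kj}$ and $S_{kj}$ in [1].

### B. Proof of Correctness

**Theorem 1** (Costanzo and Yağan [1])**.** *Let $\mathcal G$ be the causal structure of a CDG whose pattern IC recovers, as holds in particular under faithfulness. Given exact conditional independence information,*

$$\mathcal G^C_{EDI}=\mathcal G^C_{IC}\qquad\text{and}\qquad\operatorname{sk}\big(\mathcal G^I_{EDI}\big)=\operatorname{sk}\big(\mathcal G^I_{IC}\big),$$

*and every arrow of $\mathcal G^I_{EDI}$ is an arrow of $\mathcal G^I_{IC}$.*

*Proof.* If EDI records $Z$ for $A$ and $j$, then $a\perp\!\!\!\perp j\mid Z$ for every $a\in A$. Hence (2) applies to $a$, $j$ and $Z$.

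*1) Adjacencies.* Since $\mathcal G_{IC}$ has the skeleton of $\mathcal G$, both equalities say that EDI records a set for $A$ and $j$ exactly when no node of $A$ is adjacent to $j$ in $\mathcal G$. If a set is recorded, this nonadjacency follows from (2). In particular, step 1 keeps every edge of $\mathcal G^I$.

Conversely, suppose that no node of $A$ is adjacent to $j$. We may assume that $A$ contains no descendant of $j$. This is automatic for a past block, and for $A=\{k\}$ acyclicity lets us arrange it by exchanging $k$ and $j$. Take $C$ to be the present parents of $j$. Step 1 keeps their edges to $j$, so this choice is allowed in either search. Both $Z$ and $Z\cup A$ contain $\rho(j)$ and no descendant of $j$. By (1) they give the same conditional law for $x_j$, which is (3).

*2) Arrows.* Fix any candidate $\mathcal H$. It suffices to show that EDI draws only arrows of $\mathcal H$. For $i,j,A,Z$ as in step 3, part 1 supplies a node $a\in A$ adjacent to $i$, and (2) gives

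$$a\to i\leftarrow j\ \text{ in }\mathcal H\iff i\notin Z.\tag{4}$$

If $i\notin Z$, step 3 draws only arrows of this collider. If $i\in Z$ and $A$ is a past block, then $a\to i$ by temporal order, so (4) forces $i\to j$, as drawn. For singleton blocks, (4) also shows that step 3 draws every open collider of $\mathcal H^I$.

Thus $\mathcal H^I$ is a completion of the graph produced by step 3. Propagation never rejects an arrow of a completion, so step 4 also draws only arrows of $\mathcal H$. ∎

## VI. Discussion

### A. The Hypotheses

The proof uses only temporal order, (1) and (2). It does not use the time invariance assumed in [1]. For a time invariant system one may require each EDI test to hold at all times at once. The proof is unchanged, because the set $C$ chosen in part 1 then works at every time.

The two conventions made explicit in Section IV-B cannot simply be dropped. With independent standard Gaussian noises and $T\ge2$, consider

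$$x_0[s]=w_0[s],\qquad x_1[s]=x_0[s-1]+w_1[s],\qquad x_2[s]=x_1[s]+\beta x_0[s-1]+w_2[s],$$

where $x_0[-1]=0$.

If $\beta=-2$, then $x_1[t]$ and $x_2[t]$ are uncorrelated and hence independent, so IC deletes their edge. Their conditional covariance is $1$ in both tests of EDI's first step, so EDI keeps it. The conclusion can therefore fail when IC does not recover the pattern.

If $\beta=0$, then $\mathcal G$ is a disjoint union of directed paths and has no colliders. EDI draws $1\to2$ in step 3. IC draws this arrow only if temporal order is imposed before propagation.

### B. Weaker Propagation

The proof does not require step 4 of EDI to propagate as far as possible. It therefore covers the *one-step rule*, which rejects an orientation only if that single arrow closes a directed cycle or forms a new open collider.

The theorem also holds if both algorithms use only this rule, repeated until nothing changes. Both then draw only arrows of $\mathcal G$. Suppose that $i\to j$ is the first arrow drawn by EDI that is missing from the output of IC, so that IC leaves this edge undirected. IC draws all open colliders of $\mathcal G$, so the arrow came from the second case of step 3 or from step 4. In either case, $j\to i$ would form a cycle or a new open collider with arrows that IC has drawn. IC would then have rejected it, a contradiction.

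## VII. Conclusion

Whenever IC with temporal order recovers the pattern, the sets recorded by EDI can be read as separating sets for individual measurements. One application of the Markov condition then identifies both kinds of input/output link. Equivalence (4) shows that every DAG left possible by IC restricts to a completion for EDI, which gives the comparison of arrows.
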